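# A Short Proof of the Fast Bellman Update Guarantees for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Dai, Xu, Gao and Ho (2023) evaluate the Bellman operator of a Wasserstein distributionally robust Markov decision process by a nested bisection. They bound its error and running time for every $L_q$ norm with $1\le q<\infty$, and they obtain quasi-linear complexity for $q\in\{1,2,\infty\}$. We give a short, self-contained proof of these results. Whenever the bisection rejects a trial value, its multipliers form a policy that justifies the rejection. Whenever it accepts one, two convex combinations produce a transition kernel that nearly justifies the acceptance. The argument needs no minimax theorem, strong duality, Danskin's theorem or analysis of optimal multipliers. It reduces the error term due to the inner bisection by a factor of at least two and allows rewards of either sign.

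## 1 Introduction

A Markov decision process (MDP) with estimated transition probabilities can yield a policy that performs badly on the true system. Distributionally robust MDPs guard against this by letting an adversary choose the distribution of the transition kernel, for instance from a Wasserstein ball around $N$ sampled kernels (Xu and Mannor, 2010; Yang, 2017). With $S$ states and $A$ actions, each Bellman update then becomes a game in which the adversary has $NAS$ variables.

Yu et al. (2023) solve this game with an outer bisection on its value and, for each action, an inner bisection on a multiplier. Their main result consists of an error bound and a running time bound for this method (their Theorems 4.4 and 4.5), with quasi-linear complexities for the three standard norms (their Corollaries 5.2.1, 5.3.1 and 5.4.1). The error bound is the hard part, because an inexact inner loop can make the outer loop discard the half of its interval that contains the answer. Their proof first reformulates the problem by the minimax theorem, strong duality and Danskin's theorem. It then compares an exact budget function with the computed one, bounds a sum of optimal multipliers from below, and deduces a growth estimate for the budget function.

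In this paper, we analyze the same algorithm without any of these steps. We never ask whether a computed multiplier is close to an optimal one. We check each decision of the outer loop directly, by exhibiting a strategy for one of the two players. The subproblem for each of the three norms is then solved by writing down a minimizer and verifying it coordinate by coordinate.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the guarantees for general $q$, and Section 5 treats the three norms. Appendix A contains all proofs. Appendix B explains two conventions that are implicit in the original statements and corrects one subroutine.

**Notations** We write $[N]=\{1,\dots,N\}$ and $\Delta_S$ for the probability simplex in $\mathbb R^S$. The all-ones vector is $\boldsymbol e$ and the $j$-th unit vector is $\boldsymbol e_j$. The extreme entries of $\boldsymbol b$ are $\min\{\boldsymbol b\}$ and $\max\{\boldsymbol b\}$, and $(\cdot)_+$ is the entrywise positive part. Running times count operations on real numbers, and in them $\log t$ means $\max\{1,\log_2t\}$.

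## 2 Related Work

Bisection on the value of an $s$-rectangular robust Bellman update was used by Ho et al. (2018). For Wasserstein ambiguity sets, Yang (2017) gives a convex formulation, Grand-Clément and Kroer (2021) give a first-order method, and Yu et al. (2023) give the algorithm studied here.

The closest other analysis that we know is that of Ho et al. (2022, Theorem 1), extended in Ho et al. (2026, Theorem 2). It treats a similar outer bisection for robust MDPs. After applying the minimax theorem, it assumes an oracle that encloses the value of each projection subproblem in a short interval, and it interprets an inconclusive answer as an exact answer for a perturbed budget. Our second convex combination expresses the same sensitivity to the budget. To adapt that route to the nested bisection, one must still show that the inner loop provides such an oracle. This is the step for which Yu et al. use strong duality, Danskin's theorem and a Lipschitz estimate. Our proof covers both loops and does not introduce the projection subproblem.

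The individual devices we use are classical. Mixing the solutions at the two ends of a binary search on a multiplier is familiar from Jain and Vazirani (2001). Restoring feasibility by mixing with a strictly feasible point underlies the error bound of Robinson (1975). In Section 5, the value for $q=1$ is equivalent to a formula of Ho et al. (2022, Proposition 4). The rule for $q=2$ is the sorting method for projection onto a simplex (Held et al., 1974; Condat, 2016), and the rule for $q=\infty$ is the greedy method for interval MDPs (Givan et al., 2000). Our contribution is to show that these devices suffice for the whole result.

## 3 Preliminaries

Fix a state $s$, a value vector $\boldsymbol v\in\mathbb R^S$ and a radius $\theta>0$, and drop $s$ from the notation. Action $a\in[A]$ has the payoff vector $\boldsymbol b_a=\boldsymbol r_a+\lambda\boldsymbol v$, where $\boldsymbol r_a$ is its reward vector and $\lambda$ is the discount factor. Its sampled transition vectors form a point $\hat{\boldsymbol x}_a=(\hat{\boldsymbol p}_a^1,\dots,\hat{\boldsymbol p}_a^N)$ of $\mathcal X=(\Delta_S)^N$.

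For $1\le q<\infty$, define the cost and the payoff of $\boldsymbol x=(\boldsymbol p^1,\dots,\boldsymbol p^N)\in\mathcal X$ by
$$
c_a(\boldsymbol x)=\frac1N\sum_{i=1}^N\|\boldsymbol p^i-\hat{\boldsymbol p}_a^i\|_q^q,
\qquad
\ell_a(\boldsymbol x)=\frac1N\sum_{i=1}^N\boldsymbol b_a^\top\boldsymbol p^i .
$$
The payoff is linear. The cost is convex, nonnegative, and zero exactly at $\hat{\boldsymbol x}_a$. A profile $(\boldsymbol x_a)_{a\in[A]}\in\mathcal X^A$ is *feasible* if $\sum_ac_a(\boldsymbol x_a)\le\theta^q$. For $q=\infty$, it is feasible if $\|\boldsymbol p_a^i-\hat{\boldsymbol p}_a^i\|_\infty\le\theta$ for all $a$ and $i$. The Bellman update, as defined in equations (3) and (4) of Yu et al. (2023), is
$$
\gamma^\star=\max_{\boldsymbol\pi\in\Delta_A}\ \min_{(\boldsymbol x_a)\text{ feasible}}\ \sum_a\pi_a\ell_a(\boldsymbol x_a). \tag{1}
$$

For finite $q$ we use only one property of $\gamma^\star$, which is immediate from (1). For every $\boldsymbol\pi\in\Delta_A$ and every feasible $(\boldsymbol z_a)$,
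$$
\min_{(\boldsymbol x_a)\text{ feasible}}\sum_a\pi_a\ell_a(\boldsymbol x_a)\ \le\ \gamma^\star\ \le\ \max_a\ell_a(\boldsymbol z_a). \tag{2}
$$
Yu et al. state their theorem for the value of (1) with the maximum and minimum exchanged. That value also satisfies (2) by definition, so our proof applies to it verbatim.

Finally, put
$$
\underline\gamma=\max_a\min\{\boldsymbol b_a\},\quad
\bar\gamma=\max_a\ell_a(\hat{\boldsymbol x}_a),\quad
B=\max_a\max\{\boldsymbol b_a\},\quad
R=B-\min_a\min\{\boldsymbol b_a\}.
$$
Taking unit vectors for $\boldsymbol\pi$ and taking $\boldsymbol z_a=\hat{\boldsymbol x}_a$ in (2) gives $\underline\gamma\le\gamma^\star\le\bar\gamma\le B$.

## 4 The Decomposition Algorithm and Its Guarantees

### 4.1 Nested bisection for $q\in[1,\infty)$

For a trial value $\gamma\in(\underline\gamma,\bar\gamma)$ and a multiplier $\alpha\ge0$, let
$$
L_a(\boldsymbol x,\alpha)=c_a(\boldsymbol x)+\alpha\,(\ell_a(\boldsymbol x)-\gamma),
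\qquad
g_a(\alpha)=\min_{\boldsymbol x\in\mathcal X}L_a(\boldsymbol x,\alpha).
$$
Let $\boldsymbol x_a(\alpha)$ be a minimizer, with ties broken arbitrarily. In particular, $\boldsymbol x_a(0)=\hat{\boldsymbol x}_a$. The minimization splits into one problem per sample, of the form
$$
\min_{\boldsymbol p\in\Delta_S}\ \|\boldsymbol p-\hat{\boldsymbol p}\|_q^q+\alpha\,\boldsymbol b^\top\boldsymbol p. \tag{3}
$$
Let $h_q(S)\ge S$ bound the time needed to solve (3). Choose an index $j(a)$ at which $\boldsymbol b_a$ is smallest, and set
$$
C_a=\max_{i\in[N]}\|\boldsymbol e_{j(a)}-\hat{\boldsymbol p}_a^i\|_q^q,
\qquad
\bar\alpha_a=\frac{C_a}{\gamma-\min\{\boldsymbol b_a\}} .
$$

**Algorithm 1** (the nested bisection of Yu et al., 2023). The inputs are tolerances $\epsilon_1,\epsilon_2>0$.

1. Set $[\gamma^-,\gamma^+]=[\underline\gamma,\bar\gamma]$.
2. While $\gamma^+-\gamma^->\epsilon_1$, let $\gamma$ be the midpoint and perform two steps.
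   - *Inner loop, for each action $a$.* Set $[\alpha^-,\alpha^+]=[0,\bar\alpha_a]$. While $\alpha^+-\alpha^->\epsilon_2$, take the midpoint $\alpha$, and set $\alpha^+=\alpha$ if $\ell_a(\boldsymbol x_a(\alpha))\le\gamma$ and $\alpha^-=\alpha$ otherwise. Let $\alpha_a$ be the midpoint of the final interval.
   - *Decision.* If $\sum_ag_a(\alpha_a)>\theta^q$, *reject* $\gamma$ by setting $\gamma^-=\gamma$. Otherwise *accept* it by setting $\gamma^+=\gamma$.
3. Return $\gamma'=(\gamma^-+\gamma^+)/2$.

The only fact we need about the inner loop is that the adversary can hold action $a$ to the level $\gamma$ at nearly the computed cost.

**Proposition 4.1.** *For each trial value $\gamma$ and each action $a$, there is a point $\boldsymbol y_a\in\mathcal X$ with*
$$
\ell_a(\boldsymbol y_a)\le\gamma
\qquad\text{and}\qquad
c_a(\boldsymbol y_a)\le g_a(\alpha_a)+\epsilon_2R/2 .
$$

When $\gamma$ is accepted, the profile $(\boldsymbol y_a)$ therefore exceeds the budget by at most $A\epsilon_2R/2$. Moving it toward the samples removes the excess and gives the error bound.

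**Theorem 4.2.** *For arbitrary $\boldsymbol b_a\in\mathbb R^S$ and $\epsilon_1,\epsilon_2>0$, the output of Algorithm 1 satisfies*
$$
-\frac{\epsilon_1}2\ \le\ \gamma^\star-\gamma'\ \le\ \frac{\epsilon_1}2+\frac{A\epsilon_2R\,(\bar\gamma-\gamma^\star)}{2\theta^q}.
$$

**Theorem 4.3.** *Algorithm 1 runs in time $\mathcal O(h_q(S)NA\Lambda)$, where*
$$
\Lambda=\log(R/\epsilon_1)\,\log(\bar\alpha/\epsilon_2)
$$
*and $\bar\alpha$ is the greatest length of an initial inner interval. Moreover, $\bar\alpha\le4/\epsilon_1$.*

Theorems 4.4 and 4.5 of Yu et al. (2023) give the error bound
$$
|\gamma'-\gamma^\star|\le\frac{\epsilon_1}2+K\epsilon_2,
\qquad
K=\frac{A(B-\underline\gamma)(B+\bar\gamma)}{\theta^q}, \tag{4}
$$
and the running time
$$
\mathcal O\big(h_q(S)NA\log\epsilon_1^{-1}\log\epsilon_2^{-1}+AS\big). \tag{5}
$$
The first presumes nonnegative payoffs. The second omits the initial interval lengths from the logarithms, and under that convention it follows at once from Theorem 4.3. Since $\bar\alpha$ can depend on $\epsilon_1$ (see Appendix B), we also recover (5) when only $R$ and $K$, which do not involve the tolerances, are treated as constants inside logarithms.

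**Corollary 4.3.1.** *Suppose that $\boldsymbol b_a\ge\boldsymbol 0$ for all $a$.*

*(i) Algorithm 1 satisfies (4), even with $K/2$ in place of $K$.*

*(ii) If $\epsilon_2\le\epsilon_1$, then $\Lambda=\mathcal O(\log\epsilon_1^{-1}\log\epsilon_2^{-1})$, so (5) holds.*

*(iii) For arbitrary $\epsilon_1,\epsilon_2>0$, stopping the outer loop at width $\epsilon_1+K\epsilon_2$ gives the same bound on $\Lambda$ and achieves both (4) and (5).*

### 4.2 Decomposition for $q=\infty$

In this case no constraint links different actions or samples, so no bisection is needed.

**Proposition 4.4.** *For $q=\infty$,*
$$
\gamma^\star=\max_a\frac1N\sum_{i=1}^N\min\big\{\boldsymbol b_a^\top\boldsymbol p:\ \boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}_a^i\|_\infty\le\theta\big\}. \tag{6}
$$

## 5 Explicit Solutions of the Subproblems

We omit the indices $a$ and $i$ when describing a single subproblem. With $\Lambda$ bounded as above, the three corollaries in this section imply the corresponding corollaries of Yu et al. (2023).

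### 5.1 The 1-Wasserstein case

**Theorem 5.1.** *Let $q=1$, let $b_j=\min\{\boldsymbol b\}$, and put $d_k=\alpha(b_k-b_j)$. A minimizer of (3) is obtained from $\hat{\boldsymbol p}$ by moving to state $j$ all the mass of the states $k$ with $d_k>2$. The minimum is $\alpha b_j+\sum_k\min\{2,d_k\}\,\hat p_k$. Thus $h_1(S)=\mathcal O(S)$.*

**Corollary 5.1.1.** *For $q=1$, Algorithm 1 can be run in time $\mathcal O(NAS+AS\Lambda)$.*

This improves on the original bound $\mathcal O(AS\log S+NAS\Lambda)$.

### 5.2 The 2-Wasserstein case

**Theorem 5.2.** *Let $q=2$ and $\boldsymbol u=\hat{\boldsymbol p}-\alpha\boldsymbol b/2$. Let $U_k$ be the sum of the $k$ largest entries of $\boldsymbol u$, and put $\tau=\max_{k\in[S]}(U_k-1)/k$. Then $(\boldsymbol u-\tau\boldsymbol e)_+$ minimizes (3). Thus $h_2(S)=\mathcal O(S\log S)$.*

**Corollary 5.2.1.** *For $q=2$, Algorithm 1 runs in time $\mathcal O(NAS\log S\cdot\Lambda)$.*

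### 5.3 The $\infty$-Wasserstein case

**Theorem 5.3.** *Each minimum in (6) is attained by the following rule. Start from $(\hat{\boldsymbol p}-\theta\boldsymbol e)_+$. In nondecreasing order of $b_k$, raise coordinate $k$ toward $\hat p_k+\theta$, and stop as soon as the total mass equals one.*

**Corollary 5.3.1.** *For $q=\infty$, the value $\gamma^\star$ can be computed exactly in time $\mathcal O(AS(\log S+N))$.*

## 6 Conclusion

The accuracy of the nested bisection follows from two convex combinations. The first joins the minimizers at the ends of an inner interval, and the second moves the result toward the samples. No smoothness or uniqueness of minimizers is required, so one argument covers every finite $q$. The particular norm matters only for the time needed to solve (3).

## A Appendix: Proofs

### A.1 Proofs for Section 4

**Proof of Proposition 4.1.** Drop the index $a$. Let $[\alpha^-,\alpha^+]$ be the final inner interval and $\alpha$ its midpoint, so that $|\alpha-\alpha^\pm|\le\epsilon_2/2$. Write $\boldsymbol x^\pm=\boldsymbol x(\alpha^\pm)$ and $\boldsymbol x=\boldsymbol x(\alpha)$.

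If $\ell(\boldsymbol x^-)\le\gamma$, then the left endpoint never moved, so $\alpha^-=0$ and $\boldsymbol x^-=\hat{\boldsymbol x}$. The point $\boldsymbol y=\hat{\boldsymbol x}$ works, because it has cost zero and $g(\alpha)\ge\alpha(\ell(\boldsymbol x)-\gamma)\ge-\epsilon_2R/2$.

Now suppose that $\ell(\boldsymbol x^-)>\gamma$. We have $\ell(\boldsymbol x^+)\le\gamma$. If the right endpoint has moved, this is the update rule. Otherwise $\alpha^+$ has its initial value, and comparison with $\boldsymbol w=(\boldsymbol e_j,\dots,\boldsymbol e_j)$ gives
$$
\alpha^+(\ell(\boldsymbol x^+)-\gamma)\le L(\boldsymbol x^+,\alpha^+)\le L(\boldsymbol w,\alpha^+)\le C+\alpha^+(\min\{\boldsymbol b\}-\gamma)=0 .
$$
Here $\alpha^+>0$, since $C=0$ would force $\boldsymbol x^-=\hat{\boldsymbol x}=\boldsymbol w$, whose payoff is below $\gamma$.

Hence some $\boldsymbol y$ on the segment from $\boldsymbol x^-$ to $\boldsymbol x^+$ has $\ell(\boldsymbol y)=\gamma$. Both ends of this segment nearly minimize $L(\cdot,\alpha)$:
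$$
L(\boldsymbol x^\pm,\alpha)-L(\boldsymbol x,\alpha)
=\underbrace{L(\boldsymbol x^\pm,\alpha^\pm)-L(\boldsymbol x,\alpha^\pm)}_{\le0}
+(\alpha-\alpha^\pm)\big(\ell(\boldsymbol x^\pm)-\ell(\boldsymbol x)\big)
\le\frac{\epsilon_2R}2 .
$$
By convexity, $c(\boldsymbol y)=L(\boldsymbol y,\alpha)\le g(\alpha)+\epsilon_2R/2$. $\square$

**Proof of Theorem 4.2.** Put $\delta=A\epsilon_2R/2$ and $\eta=\delta(\bar\gamma-\gamma^\star)/\theta^q\ge0$. We show that the inequalities
$$
\gamma^-\le\gamma^\star\le\gamma^++\eta ,
$$
which hold initially, are preserved by each decision. This suffices, since $\gamma'$ is within $\epsilon_1/2$ of both final endpoints.

Suppose that $\gamma$ is rejected. By the definition of $g_a$, every feasible profile satisfies
$$
\sum_a\alpha_a(\ell_a(\boldsymbol x_a)-\gamma)\ \ge\ \sum_ag_a(\alpha_a)-\sum_ac_a(\boldsymbol x_a)\ >\ 0 .
$$
So the $\alpha_a$ are not all zero, and the policy proportional to them earns more than $\gamma$ against every feasible profile. By (2), $\gamma\le\gamma^\star$.

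Suppose that $\gamma$ is accepted. The points from Proposition 4.1 satisfy $\sum_ac_a(\boldsymbol y_a)\le\theta^q+\delta$. Since $c_a$ is convex and vanishes at $\hat{\boldsymbol x}_a$, the profile
$$
\boldsymbol z_a=\frac{\theta^q\boldsymbol y_a+\delta\hat{\boldsymbol x}_a}{\theta^q+\delta}
$$
is feasible. By (2),
$$
\gamma^\star\le\max_a\ell_a(\boldsymbol z_a)\le\frac{\theta^q\gamma+\delta\bar\gamma}{\theta^q+\delta},
$$
which rearranges to $\gamma^\star\le\gamma+\eta$. $\square$

**Proof of Theorem 4.3.** Computing $\underline\gamma$, $\bar\gamma$ and all $C_a$ takes time $\mathcal O(NAS)$. Since $\bar\gamma-\underline\gamma\le R$, there are $\mathcal O(\log(R/\epsilon_1))$ trials. Each trial solves $\mathcal O(NA\log(\bar\alpha/\epsilon_2))$ instances of (3), which gives the running time.

A trial value is the midpoint of a subinterval of $[\underline\gamma,\bar\gamma]$ longer than $\epsilon_1$, so $\gamma-\min\{\boldsymbol b_a\}>\epsilon_1/2$. Also $C_a\le2$, because $\|\boldsymbol p-\boldsymbol p'\|_q^q\le\|\boldsymbol p-\boldsymbol p'\|_1\le2$ on $\Delta_S$. Therefore $\bar\alpha\le4/\epsilon_1$. $\square$

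**Proof of Corollary 4.3.1.** For (i), insert $R\le B\le B+\bar\gamma$ and $\bar\gamma-\gamma^\star\le B-\underline\gamma$ into Theorem 4.2. For (ii), note that $\bar\alpha/\epsilon_2\le4/\epsilon_2^2$.

For (iii), applying (i) with outer tolerance $\epsilon_1+K\epsilon_2$ gives (4). If $K>0$, Theorem 4.3 with this tolerance gives $\bar\alpha/\epsilon_2\le4/(K\epsilon_2^2)$, and the bound on $\Lambda$ follows. If $K=0$, then $\underline\gamma=\bar\gamma$ and no trial takes place. $\square$

**Proof of Proposition 4.4.** The feasible set is a product over the pairs $(a,i)$, and $\pi_a\ge0$, so the minimum in (1) can be taken term by term. The result is linear in $\boldsymbol\pi$ and is maximized at a unit vector. $\square$

### A.2 Proofs for Section 5

**Proof of Theorem 5.1 and Corollary 5.1.1.** On the simplex, $\|\boldsymbol p-\hat{\boldsymbol p}\|_1=2\sum_k(\hat p_k-p_k)_+$. Since $d_k\ge0$ and $(\hat p_k-p_k)_+ +p_k\ge\hat p_k$, the objective of (3) is
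$$
\alpha b_j+\sum_k\big[2(\hat p_k-p_k)_+ +d_kp_k\big]\ \ge\ \alpha b_j+\sum_k\min\{2,d_k\}\,\hat p_k .
$$
The stated vector gives equality in every term.

For fixed $\alpha$ and $\boldsymbol b$, both this minimizer and the minimum are affine in $\hat{\boldsymbol p}$. Hence $\ell_a(\boldsymbol x_a(\alpha))$ and $g_a(\alpha)$ can be evaluated in time $\mathcal O(S)$ from the mean $\frac1N\sum_i\hat{\boldsymbol p}_a^i$. The means and the initial data cost $\mathcal O(NAS)$, and there are $\mathcal O(A\Lambda)$ evaluations. $\square$

**Proof of Theorem 5.2 and Corollary 5.2.1.** By the choice of $\tau$, we have $\max_{k\in[S]}(U_k-k\tau)=1$. Therefore
$$
\sum_k(u_k-\tau)_+=\max\Big\{0,\ \max_{k\in[S]}(U_k-k\tau)\Big\}=1,
$$
so $(\boldsymbol u-\tau\boldsymbol e)_+\in\Delta_S$. On $\Delta_S$, the objective of (3) differs by a constant from $\|\boldsymbol p-(\boldsymbol u-\tau\boldsymbol e)\|_2^2$, which this vector minimizes over all $\boldsymbol p\ge\boldsymbol 0$. One sort and a running sum give all the $U_k$. The corollary now follows from Theorem 4.3. $\square$

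**Proof of Theorem 5.3 and Corollary 5.3.1.** The constraints are $\boldsymbol e^\top\boldsymbol p=1$ and $(\hat{\boldsymbol p}-\theta\boldsymbol e)_+\le\boldsymbol p\le\hat{\boldsymbol p}+\theta\boldsymbol e$. The lower bounds sum to at most one and the upper bounds to at least one. So the rule stops, at some coordinate $m$, with a feasible $\boldsymbol p$. Coordinates before $m$ in the order are at their upper bounds, and those after $m$ are at their lower bounds. For every feasible $\boldsymbol p'$,
$$
\boldsymbol b^\top(\boldsymbol p'-\boldsymbol p)=\sum_k(b_k-b_m)(p'_k-p_k)\ge0,
$$
because each term is nonnegative. After one sort per action, each of the $NA$ minima in (6) takes time $\mathcal O(S)$. $\square$

## B Appendix: Remarks on the Original Statements

The proofs above do not use these remarks.

**The sign of the payoffs.** The bound (4) cannot hold for arbitrary real payoffs. If $B>\underline\gamma$, subtracting a large constant from all payoffs makes its right-hand side negative. Theorem 4.2 is invariant under such shifts.

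**The initial inner interval.** The length $\bar\alpha$ cannot always be bounded independently of $\epsilon_1$. Take $N=A=1$, $S=2$, $\boldsymbol b=\hat{\boldsymbol p}=(0,1)$ and $\theta^q=2$. Every trial is accepted, since $g(\alpha)\le L(\boldsymbol e_1,\alpha)\le2$. The $k$-th trial value is thus $2^{-k}$, and its inner interval starts with length $2^{k+1}$. For fixed $\epsilon_2$, Algorithm 1 takes $\Theta(\log^2\epsilon_1^{-1})$ inner steps. This is why Corollary 4.3.1 distinguishes (ii) from (iii).

**The rule for $q=\infty$.** As printed, Algorithm 3 of Yu et al. (2023) omits the lower bounds $\hat p_k-\theta$. For $\boldsymbol b=(0,1,2)$, $\hat{\boldsymbol p}=(\frac13,\frac13,\frac13)$ and $\theta=\frac1{12}$, it returns the infeasible vector $(\frac5{12},\frac5{12},\frac16)$. Theorem 5.3 starts from the lower bounds and attains the complexity that they state.
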